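\documentclass[12pt, a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Nearly Tight Lower Bounds for $T$-Join Formulations of Nearly-Graphic Binary Affine Optimization}
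\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small {\textbf{Abstract}:} Fang, Shao and Wu solve binary affine optimization with $N$ columns, all but $k$ of Hamming weight at most 2, through $T$-join problems on graphs with at most $2^kN$ edges in total. We prove that this total is optimal in the worst case, up to a factor $(k+\log N)^{O(1)}$, in two models where the graphs are fixed before the objective is known. In a \emph{weight-two reduction}, solutions and objectives are translated by arbitrary maps, provided that a solution is optimal exactly when its translation is. In a \emph{$T$-join lift}, linear equations couple the $T$-join problems to each other and to a positive semidefinite matrix, whose order is added to the size. Our instances are explicit and no complexity hypothesis is used. The same bounds hold for MaxCut on graphs with $N$ edges and contraction distance at most $k$. The main tool is a structural theorem: among any given $T$-joins of a graph with $m$ edges, the non-optimal ones form a union of $O(m\log m)$ sets from a family that does not depend on the weights, and whose size is polynomial in $m$ and the number of given joins.
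}

\section{Introduction}
\label{sec:intro}

A common way to solve a hard problem over $\Ftwo$ is to branch on a few variables until a matching problem remains. We ask how much can be saved by using matching more cleverly, for the following problem. (Notation is collected under ``Basic assumptions'' below.)

\begin{problem}[binary affine optimization, or BAO]
For $A\in\Ftwo^{p\times N}$ and $b\in\Ftwo^p$, let $X=\{x\in\Ftwo^N:Ax=b\}$, viewed as a subset of $\{0,1\}^N$. Given $\Delta\in\R^N$, minimize $\Delta\tp x$ over $X$.
\end{problem}

A system satisfies the \emph{weight-two condition} if no column has more than two nonzero entries. BAO is then a minimum-weight $T$-join problem, which is solved by matching \cite{EJ73}. Fang, Shao and Wu \cite{FSW26} consider matrices with a \emph{nearly-graphic certificate}, that is, an invertible row transformation together with $k$ exceptional columns outside which the transformed matrix satisfies the weight-two condition. They solve BAO through $2^k$ $T$-join problems, or through $2^\rho$ of them if the exceptional columns have rank $\rho$. They also show that $k$ edges whose contraction makes a graph planar give such a certificate for MaxCut and for Max-Lin$_2$ on that graph. The least such $k$ is the \emph{contraction distance}.

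Lower bounds with base 2 are known for neighboring problems under the Strong Exponential Time Hypothesis. Examples are the nearest codeword problem parameterized by dimension \cite{SV19} and MaxCut parameterized by hub size \cite{EFMR24}. Unconditional lower bounds are known for linear formulations \cite{Yan91,FMPTW15} and semidefinite formulations \cite{LRS15}, with recent exponential bounds for the latter \cite{KL26,BI26}. Kwan, Sauermann and Zhao \cite{KSZ22} found polytopes with at most $n$ vertices and dimension $n^{o(1)}$ whose linear formulations need size $n^{1-o(1)}$. Faenza, Mu\~noz and Pokutta \cite{FMP22} obtained bounds exponential in treewidth by counting. Neither linear nor semidefinite formulations capture the algorithm of \cite{FSW26}. Both already need exponential size for perfect matching \cite{Rot17,OAI26}, and hence for $k=0$.

In this paper we admit $T$-join problems as primitives and charge each of them only its number of edges. We use two models. The first puts no algebraic or computational restriction on how an instance is translated.

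\begin{definition}[weight-two reduction]\label{def:reduction}
A weight-two reduction of $X\subseteq\{0,1\}^N$ consists of systems $A^{(c)}z=b^{(c)}$, $c\in[\ell]$, satisfying the weight-two condition, and a map $\enc$ from $X$ to the set $Z=\{(c,z):A^{(c)}z=b^{(c)}\}$. It must have the following property. For every $\Delta\in\R^N$ there are real numbers $\mu_c$ and real vectors $w_c$ such that, for all $x\in X$,
\[
x\text{ minimizes }\Delta\tp x\text{ over }X
\quad\Longleftrightarrow\quad
\enc(x)\text{ minimizes }\mu_c+w_c\tp z\text{ over }Z.
\]
The size of the reduction is the total number of columns of the $\ell$ systems.
\end{definition}

The second model lets the $T$-join problems interact, and adds linear and semidefinite programming. For a graph $H$ and $T\subseteq V(H)$, let $C(H,T)$ be the convex cone generated by the vectors $(1,\chi^Q)$, where $Q$ ranges over the $T$-joins of $H$.

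\begin{definition}[$T$-join lift]\label{def:lift}
A $T$-join lift of $X\subseteq\{0,1\}^N$ is a representation
\[
\conv X=\pi\Bigl(L\cap\bigl(\mathbb S^r_+\times C(H_1,T_1)\times\dots\times C(H_\ell,T_\ell)\bigr)\Bigr),
\]
where $r,\ell\ge0$, $L$ is an affine subspace and $\pi$ is an affine map. Its size is $r+\sum_c|E(H_c)|$.
\end{definition}

The equations defining $L$ are free of charge, and so are the exponentially many blossom inequalities describing each cone. With $k$ exceptional columns, the algorithm of \cite{FSW26} gives both a reduction and a lift of size at most $2^kN$ (Proposition~\ref{prop:upper}). Our main results show that this is nearly best possible.

\begin{theorem}\label{thm:reduction}
There is an absolute constant $\gamma$ with the following property. Let $k,t\ge1$ be integers and put $\kappa=k+\lceil\log t\rceil+1$. In time polynomial in $k$ and $t$ one can construct
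\begin{enumerate}[(a)]
\item a binary matrix $A$ with $N$ columns, consisting of $k$ linearly independent columns and $N-k$ columns of Hamming weight at most two, for which we put $X=\ker A$;
\item a simple graph $G$ with $N$ edges and a $k$-edge star $P$ such that $G/P$ is planar, for which we let $X$ be the set of incidence vectors of cuts.
\end{enumerate}
In each case $t\le N\le t\kappa^{\gamma}$, and every weight-two reduction of $X$ has size at least $2^kN/\kappa^{\gamma}$.
\end{theorem}

\begin{theorem}\label{thm:lift}
For both sets $X$ in Theorem~\ref{thm:reduction}, every $T$-join lift has size at least $2^kN/\kappa^{\gamma}$.
\end{theorem}

For $t=1$ the instances have size polynomial in $k$, so in these models the base 2 cannot be lowered. This applies to the number of exceptional columns, to their rank, and to the contraction distance. For $t=2^k$ the bound is $4^k/k^{O(1)}$ while $N\le2^kk^{O(1)}$, so the factor $2^k$ really multiplies the size of the instance.

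The closest earlier method is Yannakakis's observation that two edges suffice to witness that a blossom inequality is not tight \cite{Yan91}. It bounds the rectangle covering number of a $T$-join polytope on $m$ edges by $O(m^2)$. A rectangle covering number never exceeds the number of vertices (see \cite{FKPT13}). For an instance with $2^k$ solutions, this route therefore stops at about $2^{k/2}$ edges. The flow formulations of the $T$-join polyhedron near one vertex \cite{VE03,WW19} also lose a polynomial factor in $m$. Since $m$ is exponential here, any such loss changes the base. We avoid the loss by the following theorem. Its family of witnesses is still large, but each objective uses only a near-linear number of them.

\begin{theorem}\label{thm:structure}
Let $H$ be a graph with $m\ge1$ edges, let $T\subseteq V(H)$, and let $\cQ$ be a set of $T$-joins of $H$. There is a family $\cF$ of at most $1+9m^2|\cQ|$ subsets of $\cQ$, including $\cQ$ itself, with the following property. For every $w\in\R^{E(H)}$, the members of $\cQ$ that are not minimum-weight $T$-joins of $H$ form a union of at most $60m\log(4m)$ sets from $\cF$.
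\end{theorem}

To apply it, we build instances with $t2^k$ distinguished solutions and a random objective. Any fixed set of $\kappa^{O(1)}$ of these solutions contains an optimal one with overwhelming probability. All the sets from $\cF$ that a typical objective uses must then be small. So $m$ edges can account for only $m\kappa^{O(1)}$ non-optimal solutions, whereas on average at least half of the distinguished solutions are non-optimal. For the semidefinite block in Theorem~\ref{thm:lift}, we adapt the method of Lee, Raghavendra and Steurer \cite{LRS15}.

Our theorems bound the size of formulations that serve all objectives at once, as those of \cite{FSW26} do. They are not running-time bounds for algorithms that choose their graphs after reading $\Delta$.

\paragraph{Paper organization}
Section~\ref{sec:upper} places the algorithm of \cite{FSW26} in the two models. Section~\ref{sec:structure} proves Theorem~\ref{thm:structure}. Sections~\ref{sec:reduction} and~\ref{sec:lift} prove the lower bounds for any set $X$ that realizes an expanding family. Section~\ref{sec:instances} constructs such sets and completes the proofs. Two lemmas on the semidefinite block are proved in the appendices.

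\paragraph{Basic assumptions}
\begin{itemize}
\item We write $[t]=\{1,\dots,t\}$, and $\log$ has base 2. The cone of real positive semidefinite $r\times r$ matrices is $\mathbb S^r_+$. The form $\inn{a,x}$ is evaluated in $\Ftwo$, and objectives are evaluated in $\R$.
\item Graphs may have loops and parallel edges unless they are called simple. For an edge set $Q$, its incidence vector is $\chi^Q$ and its set of odd-degree vertices is $\partial Q$. It is a $T$-join if $\partial Q=T$. For a vertex set $W$, the cut $\delta(W)$ consists of the edges with exactly one end in $W$. If $|W\cap T|$ is odd, then every $T$-join has an odd number of edges in $\delta(W)$.
\item Each system in Definition~\ref{def:reduction} has at least one column, and each graph in Definition~\ref{def:lift} has at least one edge.
\end{itemize}

\section{Formulations from nearly-graphic certificates}
\label{sec:upper}

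We recall the conversion in \cite[Section 2]{FSW26}. Given a weight-two system, take one vertex for each row and an extra vertex $\star$. A column of weight two becomes an edge between its rows, a column of weight one becomes an edge to $\star$, and a zero column becomes a loop. Let $T$ be the support of the right-hand side, with $\star$ added if that support has odd size. The solutions are exactly the $T$-joins, so we pass freely between columns and edges.

\begin{proposition}\label{prop:upper}
Suppose $A$ has $N$ columns and a nearly-graphic certificate with $k<N$ exceptional columns. Then $X=\{x:Ax=b\}$ has a weight-two reduction and a $T$-join lift, each of size at most $2^kN$. The same holds for the cuts of a graph with $N$ edges and contraction distance at most $k<N$.
\end{proposition}

\begin{proof}
Apply the row transformation, let $J$ index the exceptional columns, and let $\overline J$ index the rest. For each $c\in\Ftwo^J$ take the weight-two system $A_{\overline J}z=b+A_Jc$. The choices $\enc(x)=(x_J,x_{\overline J})$, $\mu_c=\Delta_J\tp c$ and $w_c=\Delta_{\overline J}$ give a reduction. For a lift, let $(\lambda_c,z_c)$ range over the cone of the $c$th system, impose $\sum_c\lambda_c=1$, and project to $(\sum_c\lambda_cc,\sum_cz_c)$. The cuts of a graph form the kernel of any matrix whose rows span its cycle space, and \cite[Theorem 5.8]{FSW26} supplies the certificate.
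\end{proof}

\begin{remark}
The equivalence in Definition~\ref{def:reduction} cannot be weakened to the requirement that some optimal solution be found. Since $w_c$ may depend on $\Delta$ in any way, one could then solve the problem first and write the answer into the weights.
\end{remark}

\section{Non-optimal \texorpdfstring{$T$}{T}-joins and laminar families}
\label{sec:structure}

We use the duality theorem for $T$-joins in its laminar form.

\begin{lemma}[Edmonds and Johnson \cite{EJ73}; see {\cite[Chapter 29]{Sch03}}]\label{lem:packing}
Suppose $H=(V,E)$ has a $T$-join, and let $\omega\in\R_{\ge0}^E$. There are a laminar family $\cL$ of sets $W\subseteq V$ with $|W\cap T|$ odd, and numbers $\lambda_W>0$, such that $\sum_{W:\,e\in\delta(W)}\lambda_W\le\omega_e$ for every $e\in E$, and $\sum_W\lambda_W$ is the minimum $\omega$-weight of a $T$-join.
\end{lemma}

Laminarity comes from the usual uncrossing. Complement sets so that all of them avoid a fixed vertex, and take an optimal packing that minimizes $\sum_W\lambda_W|W||V\setminus W|$. Suppose two of its sets $W,W'$ intersect and are not nested. If $|W\cap W'\cap T|$ is odd, move weight to $W\cap W'$ and $W\cup W'$. Otherwise move it to $W\setminus W'$ and $W'\setminus W$. Either move keeps the packing optimal and decreases the sum, a contradiction.

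The proof of Theorem~\ref{thm:structure} compares a join with an optimal one by orienting their symmetric difference. This is close in spirit to the flow formulations in \cite{VE03,WW19}. A single optimal join would give one witness for each pair of an edge and a cut containing it, and nested cuts can make the number of such pairs quadratic. We therefore use different optimal joins for different parts of the laminar family.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Write $H=(V,E)$. We may assume that $\cQ\ne\varnothing$ and that $H$ has no isolated vertex, so $|V|\le2m$.

\emph{Step 1. The family $\cF$.}
Fix a direction on every edge. For $Q,R\in\cQ$, all degrees in $Q\sd R$ are even. Fix an orientation of $Q\sd R$ in which every vertex has equal in-degree and out-degree, and record it by $\sigma(Q,R)\in\{0,1,-1\}^E$. The entry is $0$ outside $Q\sd R$, and otherwise it says whether the edge has its fixed direction. In this orientation, every vertex set has as many entering edges as leaving edges. Let $\cF$ consist of $\cQ$ and the sets
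\[
\{Q\in\cQ:\sigma(Q,R)_e=\alpha,\ \sigma(Q,R)_f=\beta\}
\qquad(R\in\cQ,\ \ e,f\in E,\ \ \alpha,\beta\in\{0,1,-1\}).
\]
Then $|\cF|\le1+9m^2|\cQ|$. For a fixed triple $(R,e,f)$, these sets partition $\cQ$ into at most nine \emph{cells}. Two joins in the same cell agree on whether they contain $e$, and on whether they contain $f$.

\emph{Step 2. Optimality conditions.}
Now fix $w$, and let $\cQ_0$ be the set of members of $\cQ$ that are minimum-weight $T$-joins of $H$. If $\cQ_0=\varnothing$, the single set $\cQ$ suffices. So assume $\cQ_0\ne\varnothing$.

Let $E^-=\{e:w_e<0\}$ and write $\hat Q=Q\sd E^-$. The map $Q\mapsto\hat Q$ is a bijection from the $T$-joins to the $(T\sd\partial E^-)$-joins, and $w(Q)=w(E^-)+\sum_{e\in\hat Q}|w_e|$. Apply Lemma~\ref{lem:packing} to $T\sd\partial E^-$ and the weights $|w_e|$. The amount by which $w(Q)$ exceeds the minimum is
\begin{equation}\label{eq:excess}
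\sum_{W\in\cL}\lambda_W\bigl(|\hat Q\cap\delta(W)|-1\bigr)
+\sum_{e\in\hat Q}\Bigl(|w_e|-\sum_{W:\,e\in\delta(W)}\lambda_W\Bigr),
\end{equation}
and every term is nonnegative. In particular,
\begin{equation}\label{eq:tight}
|\hat R\cap\delta(W)|=1\qquad\text{for all }R\in\cQ_0,\ W\in\cL.
\end{equation}
Call an edge $f$ \emph{used} if $f\in\hat R$ for some $R\in\cQ_0$, and fix such a join $R_f$. The term of a used edge in the second sum of \eqref{eq:excess} is zero. By \eqref{eq:tight}, every cut $\delta(W)$ with $W\in\cL$ contains a used edge.

\emph{Step 3. A short list of triples.}
We split $\cL$ into chains by the heavy-path rule of Sleator and Tarjan \cite{ST83}. The parent of $W\in\cL$, if it exists, is the smallest member of $\cL$ properly containing $W$. Link $W$ to its parent if it has more than half as many vertices. Each set is linked to at most one child, so the links partition $\cL$ into chains. Along the increasing sequence of sets containing a given vertex, the size at least doubles whenever the chain changes. Hence these sets lie in at most $1+\log|V|\le\log(4m)$ chains.

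On a chain $W_1\subset\dots\subset W_s$, the indices $j$ with $e\in\delta(W_j)$ form an interval, which we call the interval of $e$. It is nonempty on at most $2\log(4m)$ chains. For each chain, choose a minimum number of used edges whose intervals cover $[s]$, and call them the \emph{hubs} of the chain.

The interval of a used edge $e$ meets the intervals of at most three hubs of a chain. Indeed, among the hub intervals that it meets, take one reaching farthest to the left and one reaching farthest to the right. These two and the interval of $e$ cover all the hub intervals that it meets. If there were four or more, the cover would not be minimum.

Fix $R_0\in\cQ_0$, and list the following triples:
\begin{enumerate}[(i)]
\item $(R_0,e,e)$ for every edge $e$ that is not used;
\item $(R_f,e,f)$ whenever $e$ is used, $f$ is a hub of some chain, and their intervals on that chain meet.
\end{enumerate}
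The list has at most $m+6m\log(4m)$ triples. Since $\log(4m)\ge2$, they have at most $60m\log(4m)$ cells in total.

\emph{Step 4. Covering the non-optimal joins.}
It remains to show that each $Q\in\cQ\setminus\cQ_0$ lies in a cell of a listed triple that is disjoint from $\cQ_0$. The union of all such cells is then exactly $\cQ\setminus\cQ_0$.

Suppose $\hat Q$ contains an edge $e$ that is not used. Every join $S$ in the cell of $Q$ for $(R_0,e,e)$ has $e\in\hat S$, so $S\notin\cQ_0$.

Otherwise the second sum in \eqref{eq:excess} vanishes. By parity, some $W\in\cL$ then has $|\hat Q\cap\delta(W)|\ge3$. Take a hub $f\in\delta(W)$ of the chain containing $W$. By \eqref{eq:tight}, $\hat R_f\cap\delta(W)=\{f\}$. The triple $(R_f,e,f)$ is listed for every $e\in\hat Q\cap\delta(W)$. We distinguish two cases.

(1) $f\in\hat Q$. Choose another edge $e\in\hat Q\cap\delta(W)$. Every join $S$ in the cell of $Q$ for $(R_f,e,f)$ has $e,f\in\hat S$. So $S\notin\cQ_0$ by \eqref{eq:tight}.

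(2) $f\notin\hat Q$. The set $Q\sd R_f=\hat Q\sd\hat R_f$ meets $\delta(W)$ in $f$ and in the edges of $\hat Q\cap\delta(W)$. These are at least four edges, and exactly half of them leave $W$ in the orientation $\sigma(Q,R_f)$. Hence some $e\in\hat Q\cap\delta(W)$ crosses the cut in the same direction as $f$. Suppose that some $S\in\cQ_0$ lies in the cell of $Q$ for $(R_f,e,f)$. Then $e\in\hat S$, so $\hat S\cap\delta(W)=\{e\}$ by \eqref{eq:tight}. Thus $S\sd R_f$ meets $\delta(W)$ exactly in $e$ and $f$, and $\sigma(S,R_f)$ directs both of them the same way across the cut. This contradicts the balance between entering and leaving edges.
\end{proof}

\section{Lower bound for weight-two reductions}
\label{sec:reduction}

\begin{definition}[expanding family]
A family $(\Gamma_i)_{i\in I}$ of $d$-element subsets of a finite set $\Omega$, with $n=|I|$, is expanding if $d$ is odd, $d\ge2^{50}$, $2\le n\le e^d$, and
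\begin{equation}\label{eq:expansion}
\Bigl|\bigcup_{i\in S}\Gamma_i\Bigr|\ge\Bigl(d-\frac{\sqrt d}{8}\Bigr)|S|
\qquad\text{for all }S\subseteq I\text{ with }|S|\le d^4.
\end{equation}
For $y\in\{-1,1\}^\Omega$ put
\[
g_i(y)=\Bigl(\sum_{u\in\Gamma_i}y_u\Bigr)^2-1.
\]
A set $X\subseteq\{0,1\}^N$ realizes the family if there are points $x_i\in X$ and vectors $\Delta_y\in\R^N$ such that $\min_{x\in X}\Delta_y\tp x=0$ and $\Delta_y\tp x_i=g_i(y)$ for all $i$ and $y$.
\end{definition}

Since $d$ is odd, $0\le g_i\le d^2$. This is the knapsack function of \cite{Gri01}, which \cite{LRS15} evaluates on all $d$-element subsets of $\Omega$. In this section, the next one and the appendices, we fix an expanding family and take $y$ uniformly at random.

\begin{lemma}[large sets contain a zero]\label{lem:hitting}
If $S\subseteq I$ and $|S|\ge d^3$, then
\[
\Pr[\,g_i(y)\ne0\text{ for all }i\in S\,]\le e^{-d^2/4}.
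\]
\end{lemma}

\begin{proof}
We may assume $|S|=d^3$. Consider any $s\ge1$ of these sets, with union $U$. By \eqref{eq:expansion}, at least $2|U|-sd\ge s(d-\sqrt d/4)$ elements lie in exactly one of them. So one of the sets shares at most $\sqrt d/4$ elements with the union of the others. Removing such sets one at a time and reversing the order, we arrange $S$ so that each $\Gamma_i$ has at most $\sqrt d/4$ elements in earlier sets.

Reveal $y$ on the sets in this order. When $\Gamma_i$ is reached, it has $d'\ge d/2$ unrevealed signs. We get $g_i(y)=0$ if they sum to $v$, where $v$ is $1$ minus the sum of the revealed signs in $\Gamma_i$. Here $|v|\le\sqrt d/2$ and $v\equiv d'\pmod2$.

Let $\psi(v)$ be the probability that $d'$ random signs sum to $v$. The function $\psi$ is even. Its maximum is attained at $0$ or $1$, and is at least $1/(d'+1)\ge1/(2d)$. For $2\le u\le\sqrt d/2$ with $u\equiv d'\pmod 2$,
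\[
\frac{\psi(u)}{\psi(u-2)}=\frac{d'-u+2}{d'+u}\ge1-\frac{2u}{d'}\ge1-\frac2{\sqrt d}.
\]
At most $\sqrt d/4$ such steps lead from the maximum to $|v|$, so $\psi(v)\ge1/(4d)$. The probability in the lemma is therefore at most $(1-1/(4d))^{d^3}\le e^{-d^2/4}$.
\end{proof}

The next lemma is shared by both models. An \emph{excess function} of $(H,T)$ is a function $\varphi(Q)=\mu+w(Q)$, with $\mu$ and $w$ real, that is nonnegative on all $T$-joins of $H$.

\begin{lemma}[few indices are rejected]\label{lem:rejected}
Let $(H_c,T_c)$, $c\in[\ell]$, have $m_c\ge1$ edges, and suppose $m=\sum_cm_c\le n$. For each $i\in I$ and each $c$, let $\cQ_{i,c}$ be a possibly empty set of at most $m_c+1$ $T_c$-joins of $H_c$. For each $y$ and $c$, let $\varphi_{y,c}$ be an excess function of $(H_c,T_c)$. Say that $y$ rejects $i$ if $\varphi_{y,c}(Q)>0$ for some $c$ and some $Q\in\cQ_{i,c}$. If $y$ rejects $i$ only when $g_i(y)\ne0$, then the expected number of rejected indices is at most $d^5m$.
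\end{lemma}

\begin{proof}
We may assume $\ell\ge1$. Apply Theorem~\ref{thm:structure} to each $\cQ_c=\bigcup_i\cQ_{i,c}$ to obtain a family $\cF_c$. For $F\in\cF_c$ put
\[
S_{c,F}=\{i\in I:\cQ_{i,c}\cap F\ne\varnothing\}.
\]
These sets do not depend on $y$. Since $|\cQ_c|\le2nm_c$, their number is at most $\sum_c(1+18nm_c^3)\le19n^4$.

Call $y$ \emph{typical} if every $S_{c,F}$ of size at least $d^3$ contains an index $i$ with $g_i(y)=0$. By Lemma~\ref{lem:hitting} and $n\le e^d$, the probability that $y$ is not typical is at most $19n^4e^{-d^2/4}\le1/n$.

Fix a typical $y$. The set $\{Q\in\cQ_c:\varphi_{y,c}(Q)>0\}$ is either all of $\cQ_c$, or the set of its members that are not of minimum weight. In both cases it is a union of at most $60m_c\log(4m_c)$ members of $\cF_c$. Hence the rejected indices form a union of at most $60m\log(4n)\le120dm$ sets $S_{c,F}$. None of these sets contains an index with $g_i(y)=0$, so each has fewer than $d^3$ elements. The expected number of rejected indices is thus at most $120d^4m+1\le d^5m$.
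\end{proof}

\begin{proposition}\label{prop:reduction}
If $X$ realizes an expanding family, then every weight-two reduction of $X$ has size at least $n/(2d^5)$.
\end{proposition}

\begin{proof}
Consider a reduction of size $m\le n$, and regard its systems as $T$-join problems. If $\enc(x_i)=(c,Q)$, put $\cQ_{i,c}=\{Q\}$ and $\cQ_{i,c'}=\varnothing$ for $c'\ne c$. Take the data $\mu_c,w_c$ that the reduction provides for $\Delta_y$. Let $\varphi_{y,c}$ be $\mu_c+w_c(\cdot)$ minus the minimum value over $Z$, which is an excess function.

By Definition~\ref{def:reduction}, $y$ rejects $i$ exactly when $x_i$ is not optimal for $\Delta_y$, that is, when $g_i(y)\ne0$. This has probability $1-2^{1-d}\binom d{(d+1)/2}\ge1/2$. Lemma~\ref{lem:rejected} gives $n/2\le d^5m$.
\end{proof}

\section{Lower bound for \texorpdfstring{$T$}{T}-join lifts}
\label{sec:lift}

A lift splits $g_i(y)$ into a semidefinite part and a $T$-join part. Lemma~\ref{lem:rejected} will show that the second part almost always vanishes. We test the first part against a signed density, following \cite{LRS15}.

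\begin{lemma}[\cite{Gri01,LRS15}]\label{lem:density}
For each $i\in I$ there is a function $D_i(y)$, depending only on the coordinates in $\Gamma_i$, such that $|D_i|\le\sqrt d$ and $\Ex[D_ig_i]=-1$. Moreover, $\Ex[D_if^2]\ge0$ for every real polynomial $f(y)$ whose degree in the variables of $\Gamma_i$ is less than $d/2$.
\end{lemma}

\begin{lemma}\label{lem:psd}
Let $M(y),B_i\in\mathbb S^r_+$ satisfy $\Tr(M(y)B_i)\le d^2$ for all $y$ and $i$. Suppose that $\Ex[D_i(y)\Tr(M(y)B_i)]\le-1/2$ for at least $3n/4$ indices $i$. Then $r>n/d^9$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:density} and~\ref{app:psd}.

\begin{proposition}\label{prop:lift}
If $X$ realizes an expanding family, then every $T$-join lift of $X$ has size at least $n/d^9$.
\end{proposition}

\begin{proof}
Consider a lift whose graphs have $m$ edges in total. We may assume $m\le n/d^8$. Write its points as $u=(B,u^1,\dots,u^\ell)$, with $B\in\mathbb S^r_+$ and $u^c\in C(H_c,T_c)$.

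Take a feasible point whose matrix has maximum rank. By averaging, the range of every feasible matrix lies in the range of this one. After restricting to that range, which does not increase $r$, some feasible point has $B$ positive definite. (If the range is zero, the matrix terms below are zero.)

Let $K$ be the polyhedron of all $u\in L$ with $u^c\in C(H_c,T_c)$ for every $c$. The affine function $\Delta_y\tp\pi(u)$ has minimum $0$ on $\{u\in K:B\succeq0\}$, and Slater's condition holds for the constraint $B\succeq0$. By Lagrange duality there is $M(y)\succeq0$ such that $\Delta_y\tp\pi(u)-\Tr(M(y)B)$ has infimum $0$ on $K$. Linear programming duality then gives linear functionals $\varphi_{y,c}$, nonnegative on $C(H_c,T_c)$, such that
\[
\Delta_y\tp\pi(u)=\Tr(M(y)B)+\sum_c\varphi_{y,c}(u^c)\qquad\text{for all }u\in L.
\]
Choose a feasible point $u_i=(B_i,u_i^1,\dots,u_i^\ell)$ with $\pi(u_i)=x_i$. We obtain
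\begin{equation}\label{eq:split}
g_i(y)=\Tr(M(y)B_i)+\tau_i(y),\qquad \tau_i(y)=\sum_c\varphi_{y,c}(u_i^c).
\end{equation}
Both terms are nonnegative, so each is at most $d^2$.

By Carath\'eodory's theorem, $u_i^c$ is a combination with positive coefficients of at most $|E(H_c)|+1$ vectors $(1,\chi^Q)$. Let $\cQ_{i,c}$ be the set of these joins. The map $Q\mapsto\varphi_{y,c}(1,\chi^Q)$ is an excess function. With these choices, $y$ rejects $i$ exactly when $\tau_i(y)>0$, which implies $g_i(y)\ne0$. Lemmas~\ref{lem:rejected} and~\ref{lem:density} yield
\[
\sum_{i\in I}\bigl|\Ex[D_i\tau_i]\bigr|\le\sqrt d\cdot d^2\cdot d^5m\le\frac n8.
\]
Hence $|\Ex[D_i\tau_i]|\le1/2$ for at least $3n/4$ indices. For these, \eqref{eq:split} and $\Ex[D_ig_i]=-1$ give $\Ex[D_i\Tr(M(y)B_i)]\le-1/2$. By Lemma~\ref{lem:psd}, $r>n/d^9$.
\end{proof}

\section{Exceptional columns and contraction distance}
\label{sec:instances}

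Fix $k$, $t$ and $\kappa$ as in Theorem~\ref{thm:reduction}, and note that $\kappa\ge2$. Section~\ref{sec:family} constructs an expanding family with $n=t2^k$ and $d\le\kappa^{O(1)}$. Sections~\ref{sec:matrix} and~\ref{sec:graph} realize it by a matrix and by a graph.

\subsection{A linear expanding family}
\label{sec:family}

\begin{theorem}[Guruswami, Umans and Vadhan {\cite[Theorem 3.3]{GUV09}}]\label{thm:guv}
Let $\Phi$ be an irreducible polynomial of degree $k$ over $\F_q$, and let $h,\nu$ be positive integers. For a polynomial $f$ over $\F_q$ of degree less than $k$, put $f_j=f^{h^j}\bmod\Phi$ and
\[
\Gamma(f)=\{(\xi,f_0(\xi),\dots,f_{\nu-1}(\xi)):\xi\in\F_q\}.
\]
Every set $S$ of at most $h^\nu$ such polynomials satisfies
\[
\Bigl|\bigcup_{f\in S}\Gamma(f)\Bigr|\ge\bigl(q-(k-1)(h-1)\nu\bigr)|S|.
\]
\end{theorem}

Let $h$ be the least power of two with $h\ge2^{10}\kappa$, and put
\[
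q=h^5,\qquad \nu=20,\qquad d=q-1.
\]
Then $d$ is odd and $2^{50}\le d<q\le\kappa^{60}$. A polynomial $\Phi$ can be found deterministically in time polynomial in $\kappa$ \cite{Sho90}. Identify $x\in\Ftwo^k$ with the polynomial $f$ whose coefficient vector is $x$, and set $\phi_\xi(x)=(f_0(\xi),\dots,f_{19}(\xi))$. Since $h$ and $q$ are powers of two, each map $\phi_\xi:\Ftwo^k\to\F_q^{20}$ is $\Ftwo$-linear. Define
\[
I=[t]\times\Ftwo^k,\qquad
\Gamma_{(j,x)}=\{(j,\xi,\phi_\xi(x)):\xi\in\F_q\setminus\{0\}\}\subseteq\Omega=[t]\times\F_q^{21}.
\]

\begin{lemma}\label{lem:family}
This family is expanding. Moreover, there is a set $\Lambda\subseteq\Ftwo^k$ of at most $q^{42}+k$ vectors, containing the unit vectors and computable in time polynomial in $\kappa$, with the following property. For all $j\in[t]$ and all $y$, there are real numbers $\beta_{j,a}(y)$ such that
\begin{equation}\label{eq:fourier}
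g_{(j,x)}(y)=\sum_{a\in\Lambda}\beta_{j,a}(y)(-1)^{\inn{a,x}}\qquad\text{for all }x\in\Ftwo^k.
\end{equation}
\end{lemma}

\begin{proof}
We have $2\le n\le2^\kappa\le e^d$, $h^{20}=q^4\ge d^4$, and $20(k-1)(h-1)\le h^2\le\sqrt d/8$. Dropping $\xi=0$ removes at most $|S|$ elements from the union in Theorem~\ref{thm:guv}. This proves \eqref{eq:expansion} when all indices in $S$ have the same $j$. Sets with different $j$ are disjoint, so the general case follows by summing over $j$.

Let $\Lambda_\xi=(\ker\phi_\xi)^\perp$, which has at most $q^{20}$ elements. A real function of $\phi_\xi(x)$ is constant on the cosets of $\ker\phi_\xi$. It is therefore a linear combination of the characters $(-1)^{\inn{a,x}}$ with $a\in\Lambda_\xi$. Apply this to each function $x\mapsto y_{(j,\xi,\phi_\xi(x))}$ and expand the square in $g_{(j,x)}$. Only characters from the subspaces $\Lambda_\xi+\Lambda_{\xi'}$ occur. Take $\Lambda$ to be the union of these subspaces and the unit vectors.
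\end{proof}

\subsection{The constraint matrix}
\label{sec:matrix}

List $\Lambda$ as $a_1,\dots,a_{|\Lambda|}$. The variables are $x\in\Ftwo^k$ and $z_{j,a}$, for $0\le j\le t$ and $a\in\Lambda$. Let $A$ be the matrix of the equations
\begin{align*}
z_{0,a}+\inn{a,x}&=0 &&(a\in\Lambda),\\
z_{j,a_l}+z_{j,a_{l+1}}+\inn{a_l+a_{l+1},x}&=0 &&(j\in[t],\ 1\le l<|\Lambda|).
\end{align*}
It has $N=k+(t+1)|\Lambda|$ columns. Each variable $z_{j,a}$ occurs in at most two equations. The $k$ columns of $x$ are independent because $\Lambda$ contains the unit vectors. The solutions are exactly the vectors given by
\begin{equation}\label{eq:code}
z_{j,a}=s_j+\inn{a,x},\qquad\text{where }x\in\Ftwo^k,\ s_0=0,\ s_1,\dots,s_t\in\Ftwo.
\end{equation}

\begin{lemma}\label{lem:matrix}
The set $\ker A$ realizes the family of Lemma~\ref{lem:family}.
\end{lemma}

\begin{proof}
On a solution \eqref{eq:code}, the real number $z_{j,a}-z_{0,a}$ equals $s_j(-1)^{\inn{a,x}}$. Let $\Delta_y$ be the linear objective on the left below. By \eqref{eq:fourier},
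\begin{equation}\label{eq:objective}
\sum_{j\in[t]}\sum_{a\in\Lambda}\beta_{j,a}(y)(z_{j,a}-z_{0,a})=\sum_{j\in[t]}s_j\,g_{(j,x)}(y).
\end{equation}
This is nonnegative, and it is zero when all $s_j$ vanish. For the index $(j,x)$, take the solution with this $x$ in which $s_j=1$ and all other $s_{j'}$ are $0$. Its objective value is $g_{(j,x)}(y)$.
\end{proof}

\subsection{The graph}
\label{sec:graph}

Start with a vertex $o$ adjacent to vertices $v_1,\dots,v_k$ and $r_0,\dots,r_t$, and let $P=\{ov_1,\dots,ov_k\}$. For each $0\le j\le t$ and each $a\in\Lambda$, with $\supp(a)=\{i_1,\dots,i_p\}$, attach a chain as follows. Put $u_0=r_j$. For $l=1,\dots,p$, create two new vertices $u_l,u_l'$, and add all missing edges inside
\[
\{o,\ v_{i_l},\ u_{l-1},\ u_l,\ u_l'\}.
\]
Denote the last vertex $u_p$ of this chain by $u_{j,a}$. The resulting graph $G$ is simple, and $o$ is adjacent to all other vertices. It has at least $t$ and at most $k+(t+1)(1+10k|\Lambda|)$ edges.

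\begin{lemma}\label{lem:graph}
The graph $G/P$ is planar, and the cuts of $G$ realize the family of Lemma~\ref{lem:family}.
\end{lemma}

\begin{proof}
Contracting $P$ merges $v_1,\dots,v_k$ into $o$. Up to parallel edges, $G/P$ is built from the star with edges $or_0,\dots,or_t$ by repeatedly gluing a $K_4$ on $\{o,u_{l-1},u_l,u_l'\}$ along the existing edge $ou_{l-1}$. Gluing two planar graphs along an edge preserves planarity, so $G/P$ is planar.

Describe a cut by the labeling $\zeta\in\{0,1\}^{V(G)}$ with $\zeta_o=0$, and let $\chi$ be its incidence vector. We use the standard quadratic penalty for addition modulo two:
\[
\Pi=\zeta_{r_0}+\sum\bigl(\zeta_{u_{l-1}}+\zeta_{v_{i_l}}-\zeta_{u_l}-2\zeta_{u_l'}\bigr)^2,
\]
where the sum runs over all steps of all chains. For adjacent vertices $u,v\ne o$, we have $\zeta_u^2=\zeta_u=\chi_{ou}$ and $2\zeta_u\zeta_v=\chi_{ou}+\chi_{ov}-\chi_{uv}$. Thus $\Pi$ is a linear function of $\chi$, and its values on cuts are nonnegative integers. It vanishes exactly when $\zeta_{r_0}=0$ and, at each step, $\zeta_{u_l}$ and $\zeta_{u_l'}$ are the sum and the product in $\Ftwo$ of $\zeta_{u_{l-1}}$ and $\zeta_{v_{i_l}}$.

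Put $x_i=\zeta_{v_i}$, $s_j=\zeta_{r_j}$ and $z_{j,a}=\chi_{ou_{j,a}}$. The cuts with $\Pi=0$ then correspond bijectively to the vectors \eqref{eq:code}. Let $\Delta_y$ be the left side of \eqref{eq:objective} plus a multiple of $\Pi$, chosen so large that every cut with $\Pi\ge1$ has positive value. The proof of Lemma~\ref{lem:matrix} now applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:reduction} and~\ref{thm:lift}]
Both constructions take time polynomial in $k$ and $t$. Since $|\Lambda|\le q^{42}+k$ and $q\le\kappa^{60}$, both satisfy $t\le N\le t\kappa^{\gamma_0}$ for an absolute constant $\gamma_0$. By Lemmas~\ref{lem:matrix} and~\ref{lem:graph}, they realize an expanding family with $n=t2^k$ and $d\le\kappa^{60}$. By Propositions~\ref{prop:reduction} and~\ref{prop:lift}, every reduction and every lift has size at least
\[
\frac n{d^9}\ge\frac{2^kt}{\kappa^{540}}\ge\frac{2^kN}{\kappa^{\gamma_0+540}}.
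\]
Take $\gamma=\gamma_0+540$.
\end{proof}

\section{Conclusion and outlook}

For BAO with $N$ columns, $k$ of them exceptional, branching gives weight-two reductions and $T$-join lifts of size $2^kN$. We have constructed instances on which neither kind of formulation can improve on this by more than a factor $(k+\log N)^{O(1)}$. The same holds for MaxCut at contraction distance at most $k$.

Several questions remain. The constant $\gamma$ is large, and we have not tried to optimize it. Our exceptional columns have large Hamming weight, and we do not know the optimal base when they all have weight three. Our results also do not decide whether the factor $2^k$ is needed for MaxCut on drawings with $k$ crossings \cite{CDJKMN20,KKMT19,FSW26}. Finally, it would be interesting to know whether the logarithm in Theorem~\ref{thm:structure} can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:density}}
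\label{app:density}

Define a linear functional $\widetilde\Ex$ on the real functions on $\{0,1\}^d$ by
\[
\widetilde\Ex\prod_{u\in Y}\zeta_u=\binom{d/2}{|Y|}\Big/\binom d{|Y|}\qquad(Y\subseteq[d]).
\]
Grigoriev's theorem \cite{Gri01} states that, for odd $d$, we have $\widetilde\Ex f^2\ge0$ whenever $\deg f\le(d-1)/2$. We turn this functional into a density by interpolation, as in \cite[Section 5]{LRS15}.

The average of the monomial $\prod_{u\in Y}\zeta_u$ over the vectors of Hamming weight $j$ is $\binom j{|Y|}/\binom d{|Y|}$. Hence the average of any $f$ over weight $j$ is a polynomial in $j$ of degree at most $d$, and $\widetilde\Ex f$ is its value at $d/2$. In particular, $\widetilde\Ex[(2\sum_u\zeta_u-d)^2-1]=-1$. By Lagrange interpolation, $\widetilde\Ex f=\Ex[Df]$ under the uniform distribution, where on vectors of weight $j$
\[
D=\frac{2^d}{\binom dj}\prod_{\substack{0\le l\le d\\ l\ne j}}\frac{d/2-l}{j-l}.
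\]
Since $\prod_{l=0}^d|d/2-l|=(d!!)^2/2^{d+1}$, we get
\[
|D|=\frac{d!!}{(d-1)!!\,|d-2j|}\le\prod_{l=1}^{(d-1)/2}\frac{2l+1}{2l}
\le\prod_{l=1}^{(d-1)/2}\sqrt{\frac{2l+1}{2l-1}}=\sqrt d.
\]
Let $D_i(y)$ be $D$ evaluated at $\zeta_u=(1+y_u)/2$, $u\in\Gamma_i$. The first two assertions follow at once. The last one follows by fixing the coordinates outside $\Gamma_i$ and applying Grigoriev's theorem. \qed

\section{Proof of Lemma~\ref{lem:psd}}
\label{app:psd}

The plan is that of \cite{LRS15}: replace $M(y)$ by the square of a low-degree polynomial, and then reduce its degree on each $\Gamma_i$. Here the degree reduction comes from \eqref{eq:expansion}. Suppose for a contradiction that $r\le n/d^9$, and put
\[
\varepsilon=\frac1{4d^2},\qquad
\theta=\frac{\varepsilon}{4\sqrt d}=\frac1{16d^{5/2}},\qquad
\eta=\frac\theta2,\qquad
p=\lceil16d^{7/2}\rceil.
\]
Since $d\ge2^{50}$, these satisfy
\begin{equation}\label{eq:parameters}
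4p+1\le d^4,\qquad \frac{32pr}{n}\le\eta^2,\qquad p\theta\ge d.
\end{equation}

\emph{Step 1. Normalization.}
Let $\Sigma=\frac1n\sum_iB_i$, which is nonzero by hypothesis. Restrict all matrices to the range of $\Sigma$. Then replace $B_i$ by $\Sigma^{-1/2}B_i\Sigma^{-1/2}$ and $M(y)$ by $\Sigma^{1/2}M(y)\Sigma^{1/2}$. This preserves the traces $\Tr(M(y)B_i)$ and does not increase $r$. Now $\frac1n\sum_iB_i=\Id$, and so $\Tr M(y)\le d^2$.

At most $n/4$ indices have $\Tr B_i>4r$. Let $I'$ be the set of indices with $\Tr B_i\le4r$ and $\Ex[D_i\Tr(MB_i)]\le-1/2$. Then $|I'|\ge n/2$. Define
\[
\Psi(y)=\frac1n\sum_{i\in I'}D_i(y)B_i.
\]
Its eigenvalues lie in $[-\sqrt d,\sqrt d]$, and $\Ex\Tr(M\Psi)\le-1/4$. Since $M\succeq0$ and $\Tr M\le d^2$, it follows that $\Ex\max\{0,-\lambda_{\min}(\Psi)\}\ge\varepsilon$. Therefore
\begin{equation}\label{eq:negative}
\Pr[\lambda_{\min}(\Psi)\le-\varepsilon/2]\ge\frac{\varepsilon}{2\sqrt d}.
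\end{equation}

\emph{Step 2. Low-degree squares.}
Let $K(y)=(\Id-\Psi(y)/\sqrt d)^p$ and $z=\Ex\Tr K^2$. We claim that
\begin{equation}\label{eq:almost}
\Ex\Tr(K\Psi K)\ge-\frac\varepsilon4\,z.
\end{equation}
Write the multilinear expansion as $K(y)=\sum_YK_Y\prod_{u\in Y}y_u$. Since $\Psi$ has degree at most $d$, only sets with $|Y|\le pd$ occur. Call such a set \emph{heavy} for $i$ if $|Y\cap\Gamma_i|>d/2$. It is heavy for at most $4p$ indices. Otherwise $4p+1$ of the sets $\Gamma_i$ would have a union of size at most $pd+(4p+1)d/2<\frac34d(4p+1)$, contrary to \eqref{eq:expansion}.

Split $K=K_i'+K_i''$, where $K_i''$ collects the terms that are heavy for $i$. Consider the seminorm $\|S\|_i=(\Tr(S\tp B_iS))^{1/2}$ on matrices. The function $\|K_i'\|_i^2$ is the sum of the squares of the entries of $B_i^{1/2}K_i'$, so $\Ex[D_i\|K_i'\|_i^2]\ge0$ by Lemma~\ref{lem:density}. Also,
\[
\bigl|\|K\|_i^2-\|K_i'\|_i^2\bigr|\le2\|K_i'\|_i\|K_i''\|_i+\|K_i''\|_i^2
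\le\eta\|K_i'\|_i^2+\frac2\eta\|K_i''\|_i^2.
\]
Parseval's identity gives $\Ex\|K_i'\|_i^2\le\Ex\|K\|_i^2$, and hence $\frac1n\sum_{i\in I'}\Ex\|K_i'\|_i^2\le z$. It also gives
\[
\frac1n\sum_{i\in I'}\Ex\|K_i''\|_i^2
=\frac1n\sum_Y\ \sum_{\substack{i\in I'\\ Y\text{ heavy for }i}}\|K_Y\|_i^2
\le\frac{4p\cdot4r}{n}\sum_Y\Tr(K_Y\tp K_Y)=\frac{16pr}{n}\,z.
\]
Combining these bounds with $|D_i|\le\sqrt d$ and \eqref{eq:parameters}, we obtain
\[
\Ex\Tr(K\Psi K)=\frac1n\sum_{i\in I'}\Ex[D_i\|K\|_i^2]
\ge-\sqrt d\Bigl(\eta+\frac{32pr}{\eta n}\Bigr)z\ge-2\eta\sqrt d\,z,
\]
which is \eqref{eq:almost}.

\emph{Step 3. Comparison of eigenvalues.}
Inequality \eqref{eq:almost} says that
\[
\Ex\sum_\lambda\Bigl(\lambda+\frac\varepsilon4\Bigr)\Bigl(1-\frac{\lambda}{\sqrt d}\Bigr)^{2p}\ge0,
\]
where $\lambda$ runs over the eigenvalues of $\Psi(y)$. There are at most $r$ positive terms. Each has $\lambda>-\varepsilon/4$, and so is at most $2\sqrt d(1+\theta)^{2p}$. On the event in \eqref{eq:negative}, some term is at most $-\frac\varepsilon4(1+2\theta)^{2p}$. Hence
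\[
\Bigl(\frac{1+2\theta}{1+\theta}\Bigr)^{2p}\le\frac{16dr}{\varepsilon^2}=256d^5r<n.
\]
On the other hand, $\ln\frac{1+2\theta}{1+\theta}\ge\frac{\theta}{1+2\theta}\ge\frac\theta2$. By \eqref{eq:parameters}, the left side is at least $e^{p\theta}\ge e^d\ge n$, a contradiction. \qed

\begin{thebibliography}{99}
\small

\bibitem{CDJKMN20}
M.~Chimani, C.~Dahn, M.~Juhnke-Kubitzke, N.~M.~Kriege, P.~Mutzel, and A.~Nover.
Maximum cut parameterized by crossing number. arXiv:1903.06061.

\bibitem{EJ73}
J.~Edmonds and E.~L.~Johnson.
Matching, Euler tours and the Chinese postman. \emph{Math. Programming} 5 (1973), 88--124.

\bibitem{EFMR24}
B.~C.~Esmer, J.~Focke, D.~Marx, and P.~Rz\k{a}\.zewski.
Fundamental problems on bounded-treewidth graphs: the real source of hardness. arXiv:2402.07331.

\bibitem{BI26}
Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

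\bibitem{FMP22}
Y.~Faenza, G.~Mu\~noz, and S.~Pokutta.
New limits of treewidth-based tractability in optimization. arXiv:1807.02551.

\bibitem{FSW26}
Q.~Fang, S.~Shao, and Y.~Wu.
Binary affine optimization with nearly-graphic constraint matrices. arXiv:2611.22944.

\bibitem{FKPT13}
S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O.~Theis.
Combinatorial bounds on nonnegative rank and extended formulations. \emph{Discrete Math.} 313 (2013), 67--83.

\bibitem{FMPTW15}
S.~Fiorini, S.~Massar, S.~Pokutta, H.~R.~Tiwary, and R.~de~Wolf.
Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62(2) (2015).

\bibitem{Gri01}
D.~Grigoriev.
Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10 (2001), 139--154.

\bibitem{GUV09}
V.~Guruswami, C.~Umans, and S.~Vadhan.
Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56(4) (2009).

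\bibitem{KKMT19}
Y.~Kobayashi, Y.~Kobayashi, S.~Miyazaki, and S.~Tamaki.
An improved fixed-parameter algorithm for Max-Cut parameterized by crossing number. arXiv:1904.05011.

\bibitem{KL26}
P.~K.~Kothari and A.~D.~Lin.
Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

\bibitem{KSZ22}
M.~Kwan, L.~Sauermann, and Y.~Zhao.
Extension complexity of low-dimensional polytopes. arXiv:2006.08836.

\bibitem{LRS15}
J.~R.~Lee, P.~Raghavendra, and D.~Steurer.
Lower bounds on the size of semidefinite programming relaxations. \emph{STOC} 2015; arXiv:1411.6317.

\bibitem{OAI26}
OpenAI.
Exponential PSD rank of positively shifted matching matrices. Preprint, October 2026, github.com/openai/math.

\bibitem{Rot17}
T.~Rothvoss.
The matching polytope has exponential extension complexity. \emph{J. ACM} 64(6) (2017).

\bibitem{Sch03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

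\bibitem{Sho90}
V.~Shoup.
New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.} 54 (1990), 435--447.

\bibitem{ST83}
D.~D.~Sleator and R.~E.~Tarjan.
A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26 (1983), 362--391.

\bibitem{SV19}
N.~Stephens-Davidowitz and V.~Vaikuntanathan.
SETH-hardness of coding problems. \emph{FOCS} 2019.

\bibitem{VE03}
P.~Ventura and F.~Eisenbrand.
A compact linear program for testing optimality of perfect matchings. \emph{Oper. Res. Lett.} 31 (2003), 429--434.

\bibitem{WW19}
M.~Walter and S.~Weltge.
Extended formulations for radial cones. arXiv:1805.10325.

\bibitem{Yan91}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43 (1991), 441--466.

\end{thebibliography}

\end{document}
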